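\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\vol}{\mathrm{vol}}

\title{Fast rates under exact conditional control\\
of the expected number of false positives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-label classification in which the expected number of false
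positives must stay below a budget at every value of the features. Plug-in
classifiers meet this constraint only in the limit, and their known excess risk
bound is slower than the fast rate of binary classification. We show that both
defects can be removed when classifiers may randomize and the expectation
includes the training sample. Suppose that the labels are sparse, the features
have a density bounded above and below on $[0,1]^d$, and the regression
functions lie in a known H\"older ball of smoothness $s$. We construct a
classifier that satisfies the constraint exactly, at every point and for every
sample size $N$. Under a margin assumption with exponent $\alpha\ne 2s/d$, it
misses on average $O(N^{-s(1+\alpha)/(2s+d)}+N^{-s/d})$ more relevant labels
than the randomized oracle, uniformly in the number of labels. The second term
is the rate of noiseless interpolation. For sparsity at least two, enough
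labels and a large enough margin constant, the bound is minimax optimal if
$\alpha\le d/s$ or $\alpha>2s/d$. At each distribution and point satisfying
explicit regularity conditions, no valid classifier improves on our bound by
more than a logarithmic factor. The upper bound extends to finitely many linear
pointwise constraints that admit a strictly safe action, including conditional
coverage of prediction sets.
\end{abstract}

\section{Introduction}

A multi-label classifier assigns to an instance $x$ a subset of $L$ labels, of
which only a few are usually relevant. \citet{Chzhen19} proposed to minimize the
number of missed labels under a constraint, and considered two choices: a bound
on the number of predicted labels, and a bound $\beta$ on the expected number of
false positives given $X=x$. The first constraint can be checked without knowing
the distribution. It leads to the top-$K$ rule, for which upper and lower bounds
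were later obtained by \citet{Busa22}.

The second constraint depends on the unknown distribution, and it is less well
understood. Let $r_N$ be the accuracy with which the regression functions are
estimated. For H\"older smoothness $s$ in dimension $d$, it is
$r_N=N^{-s/(2s+d)}$. The guarantee of \citet{Chzhen19} for the plug-in rule
allows the budget to be exceeded by a term of order $Lr_N$. Under margin
assumptions with exponent $\alpha$, the excess risk bound is of order
$r_N^{\alpha}$, whereas binary classification admits the rate $r_N^{1+\alpha}$
\citep{AT07}. That paper suggests that the slower rate may come from
controlling a random quantity. It leaves open the lower bounds and the optimal
dependence on $L$.

Exact finite-sample guarantees are available from conformal prediction, where
the error is averaged over the training sample. \citet{Fisch22} and
\citet{Angelopoulos22} control false positives and other risks in this sense,
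but also on average over $X$. Without assumptions, coverage conditional on $X$
forces uninformative sets \citep{Vovk12,Lei14,Barber21}. Under regularity
assumptions, conditional coverage is known to hold up to a vanishing error
\citep{Lei14,Bugni26,Conrad26}, and \citet{Ohn26} shows that the coverage error
of highest-density sets has the minimax rate of regression. An approximate
guarantee can be made exact by tightening the level, but the approximation error
is then paid in full in the excess risk.

We ask what an exact conditional guarantee really costs. As in conformal
prediction, we allow randomized rules and include the training sample in the
expectation. We assume sparse labels, a known H\"older ball and a feature
density bounded above and below on the cube. We call a rule valid if it meets
the constraint at every point for all such distributions. There are three
findings.

First, there is a valid rule whose regret at $x$ is at most a constant times
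\[
\big(N\,(M(x)\vee r_N)^2\big)^{-s/d},
\]
where $M(x)$ is a margin measuring how far the oracle is from changing its
structure (Theorem~\ref{thm:general}). This holds for any finite decision
problem with bounded linear pointwise constraints and a strictly safe action.

Second, for false positives and $\alpha\ne2s/d$, the resulting rate is
$r_N^{1+\alpha}+N^{-s/d}$, with a constant free of $L$. The rule therefore keeps
the fast exponent of unconstrained classification until it reaches the rate of
interpolation from noiseless data \citep{Kohler13}. For sparsity at least two,
enough labels and a large enough margin constant, this rate is minimax when
$\alpha\le d/s$, when $\alpha\in\{1,\dots,d\}$, and when $\alpha>2s/d$
(Theorem~\ref{thm:minimax}).

Third, the pointwise bound is optimal up to a logarithm at individual
distributions, and not just in the worst case (Theorem~\ref{thm:instance}). This
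is proved for conditionally independent labels in the interior of the H\"older
ball, at points where the labels at the cut-off are well separated. At the same
points, a rule that meets the constraint with high probability over the sample
loses order $r_N$, however large the margin (Proposition~\ref{prop:hp}).

The reason for the fast rate is that gain and cost are linear in the weights
with which a rule randomizes. Noise of size $M(x)$ in these weights is harmless,
and only their bias counts. So about $M(x)^{-2}$ neighbours of $x$ suffice,
which is far fewer than regression uses. The difficulty is to make the weights
nearly unbiased while they remain a probability vector.

The construction draws on undersmoothing \citep{Hall92}, on Monte Carlo
evaluation of Neumann series \citep{Forsythe50}, and on the idea of bounded
unbiased estimation behind Bernoulli factories \citep{Keane94,Nacu05}. The
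pointwise lower bound is in the spirit of the bias--variance inequalities of
\citet{Low95} and \citet{Derumigny23}.

Section~\ref{sec:framework} sets up the problem. Section~\ref{sec:general} gives
the general rule, and Section~\ref{sec:fp} treats false positives.
Section~\ref{sec:discussion} discusses what remains open. Proofs are in the
Appendix.

\section{Framework and notation}\label{sec:framework}

Write $[L]=\{1,\dots,L\}$ and $a\vee b=\max(a,b)$. For an array or a matrix,
$\|\cdot\|_\infty$ is the largest absolute entry. We observe $N$ independent
copies of $(X,Y)\in[0,1]^d\times\{0,1\}^L$ with law $P$, and $\E$ denotes
expectation over this sample. Let $\eta^l(x)=P(Y^l=1\mid X=x)$, and let
$\sigma=\sigma(x)$ order the labels so that
$\eta^{\sigma_1}(x)\ge\dots\ge\eta^{\sigma_L}(x)$.

Fix $s>0$ and put $k=\lceil s\rceil-1$. The seminorm $|f|_s$ is the sum of the
supremum norms of the partial derivatives of $f$ of orders $1,\dots,k$ and of
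the $(s-k)$-H\"older seminorms of those of order $k$.

\begin{assumption}[Smoothness and design]\label{ass:smooth}
The density of $X$ takes values in $[\mu,1/\mu]$, and $|\eta^l|_s\le H$ for all
$l\in[L]$.
\end{assumption}

\begin{assumption}[Sparsity]\label{ass:sparse}
For all $x$, $\sum_{l=1}^L\eta^l(x)\le S$.
\end{assumption}

Let $\cP$ be the set of distributions satisfying both assumptions, with known
$s$, $H>0$, $\mu\in(0,1]$ and $S$. The labels may depend on each other in any
way.

A decision problem consists of a finite set $\cA$ of actions. Each action $a$
has a gain $g_a(\theta)$ and $m$ costs $u_a^1(\theta),\dots,u_a^m(\theta)$,
which are evaluated at $\theta=\eta(x)$. Budgets are subtracted from the costs,
so the constraints ask for nonpositive costs.

\begin{assumption}[Safe action]\label{ass:safe}
Each $g_a$ and $u_a^j$ has the form
$\theta\mapsto\psi_0+\langle\psi,\theta\rangle$ on $\R^L$, with
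$|\psi_0|+\|\psi\|_1\le\Lambda$. There is an action $a_0$ whose costs are
constants not exceeding $-\kappa<0$.
\end{assumption}

For an array $w=(g_a,u_a^j)_{a,j}$, let $\LP(w)$ be the following linear program
over probability vectors $\pi$ on $\cA$:
\[
\text{maximize }\sum_a\pi_ag_a
\quad\text{subject to}\quad\sum_a\pi_au_a^j\le0\ \text{ for all }j\in[m].
\]
Write $w(\theta)$ for the array at $\theta$. The oracle solves
$\LP(w(\eta(x)))$, and we denote its gain by $V(x)$. A rule is a measurable map
from the sample and $x$ to a probability vector $\hat\pi(x)$, from which the
action is drawn.

\begin{definition}[Validity and regret]
A rule is \emph{valid} if
\[
\E\sum_a\hat\pi_a(x)\,u_a^j(\eta(x))\le0
\qquad\text{for all }P\in\cP,\ x\in[0,1]^d,\ j\in[m].
\]
Its \emph{regret} at $x$ is $\cE(x)=V(x)-\E\sum_a\hat\pi_a(x)g_a(\eta(x))$.
\end{definition}

The mean of a valid rule is feasible for the oracle's program, so $\cE(x)\ge0$.
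Our rates are expressed through
\[
r=r_N=N^{-s/(2s+d)},\qquad
\rho_N(t)=\big(N(t\vee r_N)^2\big)^{-s/d},\quad t\in[0,1].
\]
The function $\rho_N$ equals $r_N$ on $[0,r_N]$ and then decreases to
$\rho_N(1)=N^{-s/d}=r_N^{1+2s/d}$. We also set
\[
\Psi_N(\alpha)=
\begin{cases}
N^{-s(1+\alpha)/(2s+d)}&\text{if }\alpha<2s/d,\\
N^{-s/d}\log(eN)&\text{if }\alpha=2s/d,\\
N^{-s/d}&\text{if }\alpha>2s/d.
\end{cases}
\]
Positive constants $c,C$ may change from line to line. They may depend on
$s,d,H,\mu,S,\Lambda,\kappa,m$ and on the other fixed parameters of a statement.
They never depend on $N$, $P$, $x$ or $|\cA|$, and they depend on $L$ only in
Corollary~\ref{cor:coverage}.

\section{Control over linear pointwise constraints}\label{sec:general}

A \emph{basis} is a pair $B\subset\cA$, $J\subset[m]$ with $|B|=|J|+1$. Its
system for an array $w$ is
\begin{equation}\label{eq:basis}
\sum_{a\in B}\pi_a=1,\qquad\sum_{a\in B}\pi_au_a^j=0\quad(j\in J),
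\end{equation}
with $\pi_a=0$ outside $B$.

\begin{definition}[Margin]
A basis is \emph{$\delta$-stable} at $w$ if, whenever
$\|w'-w\|_\infty\le\delta$, its system for $w'$ has a unique solution and this
solution is optimal for $\LP(w')$. The margin $M(w)$ is the supremum of the
$\delta\in(0,1]$ for which a $\delta$-stable basis exists, and $M(w)=0$ if there
is none. We write $M(x)=M(w(\eta(x)))$.
\end{definition}

It follows from the definition that $|M(w)-M(w')|\le\|w-w'\|_\infty$.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:safe}, for every $N\ge1$ there is a valid rule such
that
\[
\cE(x)\le C\rho_N(M(x))\qquad\text{for all }P\in\cP\text{ and }x\in[0,1]^d.
\]
If moreover $P_X\{M(X)\le\delta\}\le C_0\delta^\alpha$ for all $\delta>0$, where
$\alpha\ge0$, then $\int\cE\,dP_X\le C\Psi_N(\alpha)$. The rule does not depend
on $\alpha$ or $C_0$.
\end{theorem}

We now describe the rule at a point $x$. Let $q=\lceil2s/d\rceil$, and let $C_*$
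be a large constant fixed in the proof. If $C_*r_N>1$, the rule plays $a_0$.
Otherwise it proceeds as follows.

\begin{enumerate}
\item From half of the sample, compute the pilot estimate $\hat\eta$ of
$\eta(x)$ given by Lemma~\ref{lem:pilot}. Put $\hat w=w(\hat\eta)$ and
$\hat M=M(\hat w)$.

\item If $\hat M\le r_N$, let $\tilde\pi$ be a solution of $\LP(\hat w)$ and go
to step 4. Otherwise put $\delta=\hat M/2$ and choose a basis $(B,J)$ that is
$\delta$-stable at $\hat w$. Write its system \eqref{eq:basis} as
$\hat A\pi=e_0$, with the normalization in row $0$, and let $z_0$ be the
solution.

\item From the other half of the sample, compute independent and identically
distributed matrices $T_1,\dots,T_q$ whose row $0$ is zero. Entry $(j,a)$
estimates $u_a^j(\eta(x))-u_a^j(\hat\eta)$ by Lemma~\ref{lem:correction}, and it
is bounded by $\delta/2$. Each entry of each matrix uses its own
$\lfloor N/(2qm(m+1))\rfloor$ observations. Set
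\[
z_i=-\hat A^{-1}T_iz_{i-1}\quad(i\in[q]),\qquad\tilde\pi=z_0+z_1+\dots+z_q.
\]

\item With probability $\tau=C_*\rho_N(\hat M)$ play $a_0$. Otherwise draw the
action from $\tilde\pi$.
\end{enumerate}

The proof shows that $\tilde\pi$ is always a probability vector. Given the
pilot, its mean is the exact solution of a program whose data differ from the
true data by about $\rho_N(\hat M)$. This is much smaller than the pilot error
when $\hat M\gg r_N$. Step 4 pays for the remaining discrepancy.

As a first application, consider prediction sets with pointwise error control
\citep{Romano20,Chzhen21}. Here exactly one label is relevant, and we seek a
small set that contains it with conditional probability at least $1-\epsilon_0$.
Let $K(x)$ be the largest $k\in\{0,\dots,L-1\}$ with
$\sum_{l>k}\eta^{\sigma_l}(x)>\epsilon_0$. Let $\Gamma_{\rm cov}(x)$ be the
minimum of
\[
\eta^{\sigma_K}-\eta^{\sigma_{K+1}},\quad
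\eta^{\sigma_{K+1}}-\eta^{\sigma_{K+2}},\quad
\sum_{l>K}\eta^{\sigma_l}-\epsilon_0,\quad
\epsilon_0-\sum_{l>K+1}\eta^{\sigma_l}
\]
at $x$, omitting a gap whose index falls outside $[L]$.

\begin{corollary}[Conditional coverage]\label{cor:coverage}
Let $\epsilon_0\in(0,1)$ and $S=1$. For every $N$ there is a randomized
prediction set with the following properties, for every $P\in\cP$ with exactly
one relevant label and every $x$. Its coverage given $X=x$, averaged over the
sample, is at least $1-\epsilon_0$. Its expected size exceeds that of the best
randomized set with this coverage by at most $C\rho_N(\Gamma_{\rm cov}(x))$,
where $C$ may depend on $L$ and $\epsilon_0$.
\end{corollary}

\section{Control over false positives}\label{sec:fp}

In this section $\beta\ge1$ and $S\ge1$ are integers and $L\ge\beta+S+2$.
Actions are subsets $a\subset[L]$, with
\[
g_a(\theta)=\sum_{l\in a}\theta^l,\qquad
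u_a(\theta)=\sum_{l\in a}(1-\theta^l)-\beta .
\]
A rule $\hat f$ is thus valid if its expected number of false positives given
$X=x$ is at most $\beta$ for every $x$ and every $P\in\cP$. For the false
negative risk $\mathcal R(f)=L^{-1}\sum_lP\{f^l(X)=0,Y^l=1\}$ and the oracle
$f^*$, we have
\[
\E\mathcal R(\hat f)-\mathcal R(f^*)=\frac1L\int\cE\,dP_X .
\]
Let $K=K(x)$ be the largest $k$ with
$\sum_{l\le k}(1-\eta^{\sigma_l}(x))\le\beta$. Sparsity gives
$\beta\le K\le\beta+S$. The budget left after $K$ labels and the overshoot after
$K+1$ labels are
\[
\Delta^-=\beta-\sum_{l\le K}(1-\eta^{\sigma_l}(x)),\qquad
\Delta^+=\sum_{l\le K+1}(1-\eta^{\sigma_l}(x))-\beta .
\]

\begin{lemma}[Oracle]\label{lem:oracle}
An oracle predicts $\sigma_1,\dots,\sigma_K$, and adds $\sigma_{K+1}$ with
probability $\Delta^-/(\Delta^-+\Delta^+)$.
\end{lemma}

The oracle of \citet{Chzhen19} predicts $\sigma_1,\dots,\sigma_K$ only, so our
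upper bounds also hold against it. The lower bounds refer to the randomized
oracle. Define
\[
\Gamma(x)=\min\big\{\Delta^-,\ \Delta^+,\
\eta^{\sigma_K}(x)-\eta^{\sigma_{K+1}}(x),\
\eta^{\sigma_{K+1}}(x)-\eta^{\sigma_{K+2}}(x)\big\}.
\]

\begin{assumption}[Margin]\label{ass:margin}
For all $\delta>0$, $P_X\{\Gamma(X)\le\delta\}\le C_0\delta^\alpha$.
\end{assumption}

The first and third quantities in $\Gamma$ occur in the global and local margin
assumptions of \citet{Chzhen19}. The other two appear because the oracle now
uses one more label. Let $\cP_\alpha$ be the set of $P\in\cP$ satisfying
Assumption~\ref{ass:margin}, and put
\[
\mathfrak R_N=\inf_{\hat f\text{ valid}}\ \sup_{P\in\cP_\alpha}
\big\{\E\mathcal R(\hat f)-\mathcal R(f^*)\big\}.
\]
Validity is required on all of $\cP$, so it does not rely on the margin.

Call $\alpha>0$ \emph{realizable} if some $G:[0,1]^d\to[0,1]$ with
$|G|_s<\infty$ satisfies
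$c\delta^\alpha\le\vol\{G\le\delta\}\le C\delta^\alpha$ for $\delta\in(0,1]$.
Every $\alpha\le d/s$ is realizable, with $G=d^{-1}\sum_ix_i^{d/\alpha}$. So is
every $\alpha\in[d]$, with $G=\alpha^{-1}\sum_{i\le\alpha}x_i$.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(i)] There is a valid rule with $\cE(x)\le C\rho_N(\Gamma(x))$ for all
$P\in\cP$ and all $x$. Consequently $\mathfrak R_N\le C\Psi_N(\alpha)/L$ for
every $\alpha\ge0$.
\item[(ii)] Let $S\ge2$, and let $C_0$ exceed a constant depending only on
$s,d,H,\beta,\alpha$. If $\alpha>2s/d$, or if $\alpha<2s/d$ is realizable, then
$\mathfrak R_N\ge c\Psi_N(\alpha)/L$.
\item[(iii)] For the same $S$ and $C_0$, if $\alpha=2s/d$ is realizable and
$s<d$, then $\mathfrak R_N\ge cN^{-s/d}(\log N)^{1-s/d}/L$.
\end{enumerate}
The constants do not depend on $L$.
\end{theorem}

In every distribution used for (ii) and (iii), the labels at the cut-off are
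separated by constant gaps. The lower bounds therefore come from the constraint,
and not from uncertainty about which labels are best. A version of them holds
one distribution at a time.

\begin{assumption}[Regular pair]\label{ass:regular}
The labels of $P\in\cP$ are independent given $X$, and $|\eta^l|_s\le H/2$ for
all $l$. For a fixed $\gamma_0>0$, the point $x$ satisfies
\[
\eta^{\sigma_K}(x)\le1-\gamma_0,\quad
\eta^{\sigma_K}(x)-\eta^{\sigma_{K+1}}(x)\ge\gamma_0,\quad
\eta^{\sigma_{K+1}}(x)-\eta^{\sigma_{K+2}}(x)\ge\gamma_0 .
\]
\end{assumption}

\begin{theorem}\label{thm:instance}
If $(P,x)$ satisfies Assumption~\ref{ass:regular}, then every valid rule has
\[
\cE(x)\ge c\,\rho_N(\Gamma(x))
\Big(\log\frac{e^2}{\Gamma(x)\vee r_N}\Big)^{-s/d}.
\]
In particular, $\cE(x)\ge cN^{-s/d}$.
\end{theorem}

\begin{remark}
The rule in Theorem~\ref{thm:instance} may be designed for this particular $P$,
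provided that it is valid on $\cP$. The regression functions of $P$ may even be
constant, so extra smoothness cannot be exploited. Where $\Gamma(x)$ is bounded
away from zero, the upper and lower bounds match up to a constant.
\end{remark}

Averaging over the sample is essential for fast rates. Let $t_l$ be the
probability, given the sample, that the rule predicts label $l$ at $x$.

\begin{proposition}\label{prop:hp}
Suppose that, for every distribution in $\cP$, a rule satisfies
$\sum_lt_l(1-\eta^l(x))\le\beta$ with probability at least $3/4$ over the
sample. If $(P,x)$ satisfies Assumption~\ref{ass:regular}, then under $P$ we
have $V(x)-\sum_lt_l\eta^l(x)\ge c\,r_N$ with probability at least $1/2$.
\end{proposition}

\section{Discussions and conclusions}\label{sec:discussion}

A constraint that depends on the distribution need not lower the exponent of
the fast rate. When it is imposed in expectation, it can be met exactly while
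keeping the exponent $1+\alpha$, up to the elbow $\alpha=2s/d$. Beyond the
elbow, the limit is set by the spacing of the design points. In particular,
under the conditions of Theorem~\ref{thm:minimax}(ii), rates faster than $1/N$
require $s>d$, however strong the margin. This does not conflict with the
impossibility example of \citet{Chzhen19}, which concerns the distance to the
risk of the deterministic oracle.

Theorem~\ref{thm:general} also covers the combined constraint proposed in that
paper, by removing the large sets from $\cA$. Separate budgets for several
groups of labels correspond to $m>1$. We have proved lower bounds only for a
single false positive budget.

Some gaps remain. The pointwise bounds differ by a logarithmic factor at small
margins, and at the elbow we do not determine the power of the logarithm. We
have no matching minimax lower bound for non-realizable
$\alpha\in(d/s,2s/d]$. The dependence on $\beta$ and $S$ has not been optimized,
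and the constant $C_*$ given by the proof is too large for practical use.
Finally, our rule can exceed the budget on a particular training sample.
Proposition~\ref{prop:hp} shows that ruling this out with high probability would
forfeit the fast rate.

\appendix
\section{Technical lemmas}

Throughout, $x$ is fixed and all bounds are uniform over $P\in\cP$.

\begin{lemma}[Probes]\label{lem:probe}
From a block of $b\ge1$ observations one can compute $Z\in\R^L$, called a probe,
such that
\[
\|Z\|_\infty\le C,\qquad\E\|Z\|_1\le C,\qquad
\|\E Z-\eta(x)\|_\infty\le Cb^{-s/d}.
\]
\end{lemma}

\begin{proof}
Choose nodes in $(0,1)^d$ that are unisolvent for the polynomials of degree less
than $s$. By continuity, they have small disjoint neighbourhoods in the cube
with the following property. For any points $y_i$, one from each neighbourhood,
and any $y\in[0,1]^d$, there are weights with $\sum_i|v_i|\le C$ and
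$\sum_iv_iQ(y_i)=Q(y)$ for all such polynomials $Q$.

For $j=0,\dots,b$, rescale these neighbourhoods to a dyadic cube of side
$2^{-j}$ containing $x$. Call $j$ occupied if each rescaled neighbourhood
contains a design point of the block. Since the density is at least $\mu$, the
scale $j$ is unoccupied with probability at most $C\exp(-cb2^{-jd})$.

If no scale is occupied, put $Z=0$. Otherwise take the largest occupied $j$ and
the first design point in each neighbourhood. Put $Z=\sum_iv_iY_i$, with the
weights that reproduce polynomials at $x$. The weights depend only on the
design, so the first two bounds follow from $\sum_i|v_i|\le C$ and sparsity.

By Taylor's formula, the bias given the design is at most $C2^{-js}$ in every
coordinate. If the selected scale is $j<b$, then $j+1$ is unoccupied. The bias
is therefore at most
\[
Ce^{-cb}+C2^{-bs}+C\sum_{j\ge0}2^{-js}\exp(-cb2^{-jd})\le Cb^{-s/d}.\qedhere
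\]
\end{proof}

\begin{lemma}[Pilot]\label{lem:pilot}
Let $N$ exceed a constant, and put $n=\lceil r^{-2}\rceil$. Let $\hat\eta$ be
the average of $n$ probes from disjoint blocks of size $\lfloor N/(2n)\rfloor$.
Then $\|\hat\eta\|_\infty\le C$, and $\xi=\|\hat\eta-\eta(x)\|_\infty/r$
satisfies $\E\xi^k\le C(k)$ for every $k\ge2$.
\end{lemma}

\begin{proof}
The bias is at most $C(n/N)^{s/d}\le Cr$. The Marcinkiewicz--Zygmund inequality,
applied to each coordinate, gives
\[
\E\|\hat\eta-\E\hat\eta\|_\infty^k
\le\sum_l\E|\hat\eta^l-\E\hat\eta^l|^k
\le C(k)\,n^{-k/2}\sum_l\E|Z^l|^k\le C(k)\,r^k .
\]
The last step uses $\|Z\|_\infty\le C$ and $\E\|Z\|_1\le C$.
\end{proof}

The definitions of $q$ and $r$ give, for $\delta\in[r/2,1]$,
\begin{equation}\label{eq:compare}
\delta(r/\delta)^{q+1}\le C(N\delta^2)^{-s/d}\le Cr .
\end{equation}

The next lemma is the main tool. Clipping an average would introduce a bias of
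order $\delta$. Instead, whenever the running sum becomes too large, we continue
with smaller increments.

\begin{lemma}[Bounded correction]\label{lem:correction}
Fix $\theta,\psi\in\R^L$ with $\|\theta\|_\infty\le C$ and
$\|\psi\|_1\le\Lambda$, and fix $\delta\in[r/2,1]$. Put
$D=\langle\psi,\eta(x)-\theta\rangle$. From $N'\ge cN$ observations one can
compute a statistic $T$ such that $|T|\le\delta/2$ always, and
\[
|\E T-D|\le C(N\delta^2)^{-s/d}\,(1+|D|/r)^{q+1}.
\]
\end{lemma}

\begin{proof}
Write $\rho=(N\delta^2)^{-s/d}$. For any probe, the variable
$\zeta=\langle\psi,Z-\theta\rangle$ is bounded in absolute value by a constant
$C_1\ge1$. Choose $C_2\ge4C_1$ so large that
\[
\varrho:=64C_1^2/C_2\le2^{-(1+3s/d)(q+1)}.
\]
For $j\ge1$ put $n_j=4^j\lceil C_2/\delta^2\rceil$. Reserve for stage $j$ a
family of $n_j$ blocks of size $b_j=\lfloor2^{-j}N'/n_j\rfloor$, all blocks being
disjoint. If $b_j\ge1$, the corresponding variables $\zeta$ are independent,
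with a common mean $D_j$. By Lemma~\ref{lem:probe},
\begin{equation}\label{eq:stagebias}
|D_j-D|\le C\,8^{js/d}\rho .
\end{equation}

\emph{Construction.} Start with weight $W_1=1$. At stage $j$, add the terms
$\zeta/n_j$ one at a time, each of which uses weight $1/n_j$. End the stage when
the weight is exhausted, or as soon as the sum $\Sigma_j$ of this stage exceeds
$2^{-j}\delta/4$ in absolute value. Let $W_{j+1}$ be the remaining weight. It is
a multiple of $1/n_j$, and hence of $1/n_{j+1}$.

Stop when no weight remains or the next block size is zero, and return
$T=\sum_j\Sigma_j$. For stages that are not run, set $\Sigma_j=0$. Each term of
stage $j$ is at most $C_1/n_j\le2^{-j}\delta/4$ in absolute value. Hence
$|\Sigma_j|\le2^{-j}\delta/2$ and $|T|\le\delta/2$.

\emph{Bias.} Let $j_*$ be the first $j$ with $b_j=0$ or $|D_j|>2^{-j}\delta/8$.
This index is deterministic and finite. A stage $j<j_*$ can leave some weight
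only if a centred partial sum exceeds $2^{-j}\delta/8$ in absolute value. By
Kolmogorov's inequality, the conditional probability of this event is at most
$64\cdot4^jC_1^2/(n_j\delta^2)\le\varrho$. Therefore
$\Prob(W_j>0)\le\varrho^{j-1}$ for $j\le j_*$.

For $j<j_*$, Wald's identity gives $\E\Sigma_j=D_j\E(W_j-W_{j+1})$. Thus
\[
\E T-D=\sum_{j<j_*}(D_j-D)\,\E(W_j-W_{j+1})
+\E\sum_{j\ge j_*}\Sigma_j-D\,\E W_{j_*}.
\]
By \eqref{eq:stagebias} and the choice of $\varrho$, the first sum is at most
$C\rho$ in absolute value. The other two terms together are at most
$\varrho^{j_*-1}(\delta+|D|)$ in absolute value.

We claim that
\[
2^{-j_*}\delta\le C\,8^{j_*s/d}(|D|+r).
\]
If $b_{j_*}\ge1$, this follows from \eqref{eq:stagebias} and $\rho\le Cr$. If
$b_{j_*}=0$, it follows from $8^{j_*s/d}\rho\ge c$. The choice of $\varrho$ now
gives $\varrho^{j_*-1}\le C((|D|+r)/\delta)^{q+1}$. When $|D|\le\delta$, we
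obtain
\[
|\E T-D|\le C\rho+C\delta\big((|D|+r)/\delta\big)^{q+1}.
\]
When $|D|>\delta$, the same bound holds because $|\E T-D|\le2|D|$.
Inequality~\eqref{eq:compare} completes the proof.
\end{proof}

\begin{lemma}[Stability]\label{lem:stability}
Let $w=w(\eta(x))$, and let $\pi$ be optimal for $\LP(w')$, where
$\|w'-w\|_\infty\le\varepsilon$. Under $w$, all costs of $\pi$ are at most
$\varepsilon$, and its gain is at least $V(x)-C\varepsilon$.
\end{lemma}

\begin{proof}
The statement on costs is immediate. Gains under $w$ lie in
$[-\Lambda,\Lambda]$, so we may assume $\varepsilon\le\kappa$. Mix an oracle with
$a_0$, giving $a_0$ weight $\varepsilon/\kappa$. The mixture has costs at most
$-\varepsilon$ under $w$, so it is feasible for $w'$. Its gain under $w'$ is at
least $V(x)-2\Lambda\varepsilon/\kappa-\varepsilon$. The same then holds for
$\pi$, and returning to $w$ loses at most $\varepsilon$.
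\end{proof}

\begin{lemma}[Margin with one constraint]\label{lem:margin}
Let $m=1$, $\|w\|_\infty\le\Lambda$ and $\Gamma,\gamma_0\in(0,1]$. Suppose that
two actions $a,a'$ satisfy $u_a\le-\Gamma$, $u_{a'}\ge\Gamma$ and
$u_{a'}-u_a\ge\gamma_0$. Suppose also that, for some
$\lambda\in[\Gamma,1/\gamma_0]$, the function $g-\lambda u$ takes the same value
at $a$ and $a'$, and is smaller by at least $\Gamma$ at every other action. Then
$M(w)\ge c\Gamma$, where $c$ depends only on $\gamma_0$ and $\Lambda$.
\end{lemma}

\begin{proof}
Let $w'=(g',u')$ be within $\delta=c\Gamma$ of $w$, with $c$ small. Then
$u'_a<0<u'_{a'}$, so the system of the basis $(\{a,a'\},\{1\})$ has a unique
solution, which is nonnegative. The number
$\lambda'=(g'_{a'}-g'_a)/(u'_{a'}-u'_a)$ is within $C\delta$ of $\lambda$. Hence
$\lambda'\ge0$, and $g'-\lambda'u'$ is maximal at both $a$ and $a'$. Every
feasible vector has gain at most this maximum, and the solution of the system
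attains it.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}

If $C_*r>1$, the rule is valid. In that case $N$ is bounded, so the regret is at
most $2\Lambda\le C\rho_N(M(x))$.

Assume now that $C_*r\le1$, so that $\tau\le1$. We take $C_*$ large enough that
$N$ then exceeds the constants required above. Put $w=w(\eta(x))$, and note that
$\|\hat w-w\|_\infty\le\Lambda r\xi$. The program $\LP(\hat w)$ is feasible
because the costs of $a_0$ are constant. Let $\bar\pi$ be the conditional mean of
$\tilde\pi$ given the pilot.

\medskip\noindent\textbf{Claim.} \emph{The vector $\tilde\pi$ is a probability
vector, and $\bar\pi$ is optimal for $\LP(w')$ for an array $w'$ satisfying}
\begin{equation}\label{eq:claim}
\varepsilon:=\|w'-w\|_\infty\le C\rho_N(\hat M)(1+\xi)^{(q+1)^2}.
\end{equation}

If $\hat M\le r$, take $w'=\hat w$. Suppose then that $\hat M>r$, so that
$\delta\in[r/2,1]$ and $(N\delta^2)^{-s/d}=4^{s/d}\rho_N(\hat M)$.

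\emph{Step 1: $\tilde\pi$ is a probability vector.} Let $v\in\R^J$ satisfy
$\|v\|_\infty\le\delta$. Add $v_j$ to all costs of index $j$ in $\hat w$. The
solution of the basis system becomes $z_0-\hat A^{-1}(0,v)$, and it is
nonnegative by stability. The same is true for $-v$, so
$|\hat A^{-1}(0,v)|\le z_0$ entrywise.

By homogeneity, for every matrix $T$ whose row $0$ is zero and every vector $z$,
\begin{equation}\label{eq:contraction}
|\hat A^{-1}Tz|\le\frac{\|T\|_\infty\|z\|_1}{\delta}\,z_0\quad\text{entrywise}.
\end{equation}
Since $\|z_0\|_1=1$ and $\|T_i\|_\infty\le\delta/2$, induction gives
$|z_i|\le2^{-i}z_0$. Hence $\tilde\pi\ge0$. For $i\ge1$, row $0$ of the equation
$\hat Az_i=-T_iz_{i-1}$ says that the entries of $z_i$ sum to zero. So
$\tilde\pi$ has total mass one.

\emph{Step 2: $\bar\pi$ solves a program exactly.} Let $\bar T$ be the
conditional mean of $T_1$, and put $\bar z_i=(-\hat A^{-1}\bar T)^iz_0$. By
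conditional independence, $\bar\pi=\sum_{i=0}^q\bar z_i$. A telescoping sum gives
\[
(\hat A+\bar T)\bar\pi=e_0+(0,v),\qquad\text{where }(0,v)=\bar T\bar z_q .
\]
By \eqref{eq:contraction},
\[
\|v\|_\infty\le\delta\big(\|\bar T\|_\infty/\delta\big)^{q+1}\le\delta/2 .
\]
Define $w'$ as follows. For $j\in J$ and $a\in B$, its cost entry is
$u_a^j(\hat\eta)+\bar T_{ja}-v_j$. Each other entry is the corresponding entry of
$w$, projected onto the interval of radius $\delta$ around that of $\hat w$.

Then $\|w'-\hat w\|_\infty\le\delta$. Since $\bar\pi$ has total mass one, it
solves the basis system for $w'$. Stability implies that $\bar\pi$ is optimal for
$\LP(w')$.

\emph{Step 3: $w'$ is close to $w$.} By \eqref{eq:compare}, a projected entry has
error at most
\[
(\Lambda r\xi-\delta)_+\le\delta(\Lambda r\xi/\delta)^{q+1}
\le C\rho_N(\hat M)\,\xi^{q+1}.
\]
For $j\in J$ and $a\in B$, Lemma~\ref{lem:correction} with $\theta=\hat\eta$
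gives
\[
|u_a^j(\hat\eta)+\bar T_{ja}-u_a^j(\eta(x))|\le C\rho_N(\hat M)(1+\xi)^{q+1}.
\]
In particular, $\|\bar T\|_\infty\le Cr(1+\xi)^{q+1}$. Using \eqref{eq:compare}
again, we get $\|v\|_\infty\le C\rho_N(\hat M)(1+\xi)^{(q+1)^2}$. This proves the
claim.

\medskip\noindent\textbf{Validity and regret.} Write $M=M(x)$. Since
$|\hat M-M|\le\Lambda r\xi$,
\[
(1+\Lambda\xi)^{-2s/d}\le\rho_N(\hat M)/\rho_N(M)\le(1+\Lambda\xi)^{2s/d}.
\]
Lemma~\ref{lem:pilot}, inequality \eqref{eq:claim} and Jensen's inequality give
constants $c_3,C_3$, not depending on $C_*$, such that
\[
\E\varepsilon\le C_3\rho_N(M),\qquad
c_3\rho_N(M)\le\E\rho_N(\hat M)\le C_3\rho_N(M).
\]
Choose $C_*\ge C_3/(\kappa c_3)$. The probability $\tau$ depends only on the
pilot. By Lemma~\ref{lem:stability}, each expected cost of the rule is at most
\[
\E[(1-\tau)\varepsilon-\kappa\tau]\le(C_3-\kappa C_*c_3)\,\rho_N(M)\le0 .
\]
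So the rule is valid. The same lemma gives
$\cE(x)\le C\E\varepsilon+2\Lambda\E\tau\le C\rho_N(M)$.

Finally, under the margin condition,
\[
\int\rho_N(M(x))\,dP_X(x)
\le N^{-s/d}\Big(1+\frac{2s}{d}\int_r^1C_0\,t^{\alpha-1-2s/d}\,dt\Big)
\le C\Psi_N(\alpha).\tag*{\qed}
\]

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Let $\cA$ consist of all subsets of $[L]$, with $g_a=-|a|$ and
$u_a(\theta)=\sum_{l\notin a}\theta^l-\epsilon_0$. Assumption~\ref{ass:safe}
holds with $a_0=[L]$, $\kappa=\epsilon_0$ and $\Lambda=L+1$.

Put $p=\eta^{\sigma_{K+1}}(x)$, which is at least $\epsilon_0/L$, and
$\lambda=1/p$. Up to an additive constant, $g_a-\lambda u_a$ equals
$\sum_{l\in a}(\eta^l(x)-p)/p$. If $\Gamma_{\rm cov}(x)>0$, then
Lemma~\ref{lem:margin} applies to the top $K+1$ and top $K$ sets, with
$\gamma_0=\epsilon_0/L$. Thus $M(x)\ge c\,\Gamma_{\rm cov}(x)$ in all cases, and
Theorem~\ref{thm:general} gives the result.
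\end{proof}

\section{Proof of Theorem~\ref{thm:instance}}

Fix $x$ and write $A=\{\sigma_1,\dots,\sigma_K\}$,
$A'=A\cup\{\sigma_{K+1}\}$ and $p=\eta^{\sigma_{K+1}}(x)$. Put $K_0=\beta+S+1$.
The sum $\sum_{l\in A'}(1-\eta^l(x))$ exceeds $\beta$ and has at most $K_0$
terms, each at most $1-p$. Hence
\[
1-p=\Delta^-+\Delta^+\ge\beta/K_0 .
\]
Let $\lambda=p/(1-p)$. For inclusion probabilities $t\in[0,1]^L$, put
$F=\sum_lt_l(1-\eta^l(x))$.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Let $V_0$ be the gain of the proposed rule, whose value of $F$ is exactly
$\beta$. Since $\eta^l=\lambda(1-\eta^l)+(\eta^l-p)/(1-p)$, every $t$ satisfies
\begin{equation}\label{eq:identity}
V_0-\sum_lt_l\eta^l=\lambda(\beta-F)
+\sum_{l\in A}(1-t_l)\frac{\eta^l-p}{1-p}
+\sum_{l\notin A'}t_l\frac{p-\eta^l}{1-p}
\end{equation}
at $x$. The right side is nonnegative when $F\le\beta$. So $V_0=V(x)$.
\end{proof}

Now let $t$ be the inclusion probabilities of a rule given the sample, and
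define
\[
U=(1-p)\,t_{\sigma_{K+1}},\qquad W_A=\sum_{l\in A}(1-t_l),\qquad
W=W_A+\sum_{l\notin A'}t_l .
\]
Directly from the definitions,
\begin{equation}\label{eq:F}
-W_A\le F-(\beta-\Delta^-+U)\le W .
\end{equation}
Suppose that both gaps in Assumption~\ref{ass:regular} are at least $\gamma_0$.
Then $\lambda\ge p\ge\gamma_0$. For a valid rule, \eqref{eq:identity} gives
$\cE(x)\ge\gamma_0(\beta-\E F)+\gamma_0\E W$, and both terms are nonnegative.
Together with \eqref{eq:F}, this yields
\begin{equation}\label{eq:close}
\E W_A\le\cE(x)/\gamma_0,\qquad|\E U-\Delta^-|\le\cE(x)/\gamma_0 .
\end{equation}

Fix a smooth function $\phi:\R^d\to[0,1]$ that is supported in $(-1/2,1/2)^d$
and equals one on $[-1/4,1/4]^d$. Put $l_0=\sigma_K(x)$. For a bandwidth $h$ and
$y\in[0,\nu]$, where $\nu=c'h^s$, let $P_y$ be obtained from $P$ by lowering
$\eta^{l_0}(z)$ by $y\,\phi((z-x)/h)$. The design is unchanged and the labels
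remain conditionally independent.

If $c'\le1$ and $h$ are below suitable constants, then $P_y\in\cP$, and the
perturbed function lies in $[\gamma_0/2,1-\gamma_0/2]$ on the support of the
bump. Write $\E_y$ for the expectation under $P_y^{\otimes N}$. The quantities
$F,U,W_A,\Delta^\pm$ continue to be computed from the unperturbed $\eta(x)$.

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Put $\Delta=\min(\Delta^-,\Delta^+)$, $\bar\Delta=\Delta\vee r$ and
$k=\log(e^2/\bar\Delta)\ge2$. Choose $h$ by
\[
n:=Nh^d=\frac{c_4}{\bar\Delta^2k},
\]
where $c_4\le1$ is a small constant. Then $h\le c_4^{1/d}r^{1/s}$ and
$\nu\le r\le\bar\Delta$.

We show that $\cE(x)\ge\gamma_0\nu/8$. This proves the theorem, because
$\gamma_0\Delta\le\Gamma(x)\le\Delta$. Suppose the contrary. By
\eqref{eq:close},
\begin{equation}\label{eq:null}
\E_0W_A\le\nu/8,\qquad|\E_0U-\Delta^-|\le\nu/8 .
\end{equation}
Validity under $P_\nu$ means that $\E_\nu[F+\nu t_{l_0}]\le\beta$. Using
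\eqref{eq:F} and $t_{l_0}\ge1-W_A$, we get
\begin{equation}\label{eq:alt}
\E_\nu U\le\Delta^--\nu+2\E_\nu W_A .
\end{equation}

We next bound how fast these means can move. Let $Q$ be either $W_A/K_0$ or the
following variable: $U$ if $\Delta^-\le\Delta^+$, and $1-p-U$ otherwise. In each
case $Q\in[0,1]$, and \eqref{eq:null} gives $\E_0Q\le2\bar\Delta$. Moreover,
\[
\frac{d}{dy}\E_yQ=\E_y[Q\,\Xi_y],
\]
where $\Xi_y$ is the score of the sample. The score is a sum of independent
centred variables bounded by $C$, with total variance at most $Cn$. Bernstein's
inequality therefore gives $(\E_y|\Xi_y|^k)^{1/k}\le C(\sqrt{nk}+k)$.

As long as $\E_yQ\le3\bar\Delta$, H\"older's inequality and
$\bar\Delta^{-1/k}\le e$ give
\[
\Big|\frac{d}{dy}\E_yQ\Big|
\le(3\bar\Delta)^{1-1/k}\,C(\sqrt{nk}+k)\le C(\sqrt{c_4}+\bar\Delta k).
\]
Choose a constant $\Delta_0>0$ such that $C\bar\Delta k\le1/(16K_0)$ whenever
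$\bar\Delta\le\Delta_0$. When $\bar\Delta>\Delta_0$, use instead the
Cauchy--Schwarz bound $C\sqrt n\le C\sqrt{c_4}/\Delta_0$.

For $c_4$ small enough, the derivative is at most $1/(8K_0)$ in absolute value
in both cases. Since $\nu\le\bar\Delta$, the mean $\E_yQ$ then stays below
$3\bar\Delta$ on all of $[0,\nu]$. It follows that
\[
|\E_\nu U-\E_0U|\le\nu/8,\qquad|\E_\nu W_A-\E_0W_A|\le\nu/8 .
\]
With \eqref{eq:null} and \eqref{eq:alt}, this gives
$\Delta^--\nu/4\le\Delta^--\nu/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hp}]
Use the same perturbation with $h=c_4r^{1/s}$, so that $\nu$ is a constant
multiple of $r$. The Kullback--Leibler divergence between the two sample laws is
at most $CNh^d\nu^2$, which is at most $1/8$ for small $c_4$. By Pinsker's
inequality, their total variation distance is at most $1/4$.

The event $\{F+\nu t_{l_0}\le\beta\}$ has probability at least $3/4$ under
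$P_\nu$, and hence at least $1/2$ under $P$. On this event, \eqref{eq:identity}
gives
\[
V(x)-\sum_lt_l\eta^l(x)\ge\gamma_0\nu t_{l_0}+\gamma_0(1-t_{l_0})
\ge\gamma_0\nu .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}

\paragraph{Upper bound.}
By Lemma~\ref{lem:oracle}, restricting $\cA$ to sets of size at most $K_0$ does
not change $V$. Assumption~\ref{ass:safe} then holds with $a_0=\emptyset$,
$\kappa=\beta$ and $\Lambda=2K_0$, none of which involves $L$.

Suppose that $\Gamma(x)>0$. The sets $A$ and $A'$ have costs $-\Delta^-$ and
$\Delta^+$, which differ by at least $\beta/K_0$. Also
$\lambda\in[\Gamma(x),K_0/\beta]$, and
\[
g_a-\lambda u_a=\lambda\beta+\sum_{l\in a}\frac{\eta^l(x)-p}{1-p}.
\]
This function takes the same value at $A$ and $A'$, and is smaller by at least
$\Gamma(x)$ at every other set. Lemma~\ref{lem:margin} gives
$M(x)\ge c\Gamma(x)$, and (i) follows from Theorem~\ref{thm:general}.

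\paragraph{A family of distributions.}
Let $S\ge2$, let $X$ be uniform, and let the labels be independent given $X$.
For a function $\Delta:[0,1]^d\to[0,1/4]$ with $|\Delta|_s\le H$, set
\[
\eta^1=\frac1{\beta+1}+\Delta,\qquad
\eta^2=\dots=\eta^{\beta+1}=\frac1{\beta+1},\qquad
\eta^{\beta+2}=\gamma_0:=\frac1{2(\beta+1)},
\]
and $\eta^l=0$ for the remaining labels. This distribution belongs to $\cP$. At
every $x$ we have $A=[\beta+1]$, $\Delta^-=\Delta(x)$ and $\Delta^+\ge1/2$, and
both gaps equal $\gamma_0$. Hence $\Gamma=\min(\Delta,\gamma_0)$. If
$|\Delta|_s\le H/2$, then Assumption~\ref{ass:regular} holds at every point.

\paragraph{The case $\alpha>2s/d$.}
Take $\Delta\equiv1/4$. This distribution is in $\cP_\alpha$ when
$C_0\ge\gamma_0^{-\alpha}$. Theorem~\ref{thm:instance} gives
$\mathfrak R_N\ge cN^{-s/d}/L$. This bound holds for every $\alpha$, so in the
remaining cases we may assume that $N$ exceeds a constant.

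For a realizable $\alpha$, fix a corresponding function $G$, and fix
$c_5\in(0,1/8]$ with $|c_5G|_s\le H/2$. When $C_0$ is large enough, every member
of the family with $\Delta\ge c_5G$ belongs to $\cP_\alpha$.

\paragraph{The case $\alpha=2s/d$.}
Take $\Delta=c_5G$. For a large enough constant $R$, the shell
$\{R^{-i-1}<G\le R^{-i}\}$ has volume at least $cR^{-i\alpha}$ for every
$i\ge1$. On this shell, for $i\le c\log N$, Theorem~\ref{thm:instance} gives
$\cE\ge cN^{-s/d}R^{i\alpha}i^{-s/d}$. Summing over $i$ proves (iii).

\paragraph{The case $\alpha<2s/d$.}
Theorem~\ref{thm:instance} would lose a logarithm here. We avoid this by
comparing three distributions at a time, on a grid of bumps as in \citet{AT07}.

Put $h=r^{1/s}$, so that $Nh^d=r^{-2}$, and put $\nu=c_6r$ for a small constant
$c_6$. Take a grid of cubes of side $h$, with centres $x_k$. For
$\omega=(\omega_k)$ with entries in $\{-1,0,1\}$, define
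\[
\Delta_\omega(z)=c_5G(z)+2\nu+\nu\sum_k\omega_k\,\phi\big((z-x_k)/h\big).
\]
For small $c_6$, all these functions give distributions in $\cP_\alpha$.

The core of a cube is the concentric cube of side $h/2$. Let $\Omega$ be the set
of points of $[0,1]^d$ that lie in a core and satisfy $c_5G\le\nu$. Averaging
over translations of the grid shows that, for some translation,
\[
\vol(\Omega)\ge2^{-d}\,\vol\{c_5G\le\nu\}\ge cr^\alpha .
\]

Fix a valid rule, a point $x\in\Omega$ in the core of cube $k$, and all
coordinates of $\omega$ other than $\omega_k$. Index the three remaining
distributions by $i=\omega_k\in\{-1,0,1\}$. Under distribution $i$ we have
$\Delta^-=y+i\nu$, where $y=c_5G(x)+2\nu\in[2\nu,3\nu]$. The statistic $U$ is the
same under all three. We claim that
\begin{equation}\label{eq:three}
\max_{i}\cE_i(x)>\gamma_0\nu/100 .
\end{equation}
If this fails, \eqref{eq:close} gives $|\E_iU-y-i\nu|\le\nu/100$ for each $i$.
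Consequently
\begin{equation}\label{eq:concave}
\E_0U\ge0.995\,y,\qquad
\sqrt{\E_{-1}U\,\E_1U}\le\sqrt{(y+\nu/100)^2-\nu^2}\le0.95\,y .
\end{equation}

Let $f_i$ be the likelihood of the sample under distribution $i$, and let $n_k$
be the number of design points in cube $k$. The three likelihoods differ only
through label $1$ at these points. The probability of that label is bounded away
from $0$ and $1$. For such a probability $\theta$ and $|v|\le\nu$, we have
$\theta^2\le e^{C\nu^2}(\theta-v)(\theta+v)$, and likewise for $1-\theta$. Hence,
for every sample,
\[
f_0\le e^{C\nu^2n_k}\sqrt{f_{-1}f_1}.
\]
By Chernoff's bound, $n_k\le2r^{-2}$ except on an event of probability at most
$\exp(-r^{-2}/3)$. Since $0\le U\le1$, the Cauchy--Schwarz inequality gives
\[
\E_0U\le e^{Cc_6^2}\sqrt{\E_{-1}U\,\E_1U}+\exp(-r^{-2}/3).
\]
For $c_6$ small and $N$ large, this contradicts \eqref{eq:concave}. So
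\eqref{eq:three} holds.

Finally, draw the coordinates of $\omega$ independently and uniformly. The regret
of a valid rule is nonnegative. By \eqref{eq:three}, its average over $\omega$ is
therefore at least $\gamma_0\nu/300$ at each point of $\Omega$. Integrating over
$\Omega$ gives $\mathfrak R_N\ge cr^{1+\alpha}/L$, which completes the proof
of~(ii).\qed

\end{document}
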